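\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[toc,page]{appendix}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\begin{document}
\title{Asymptotically Sharp Arrival-Time Guarantees for Marine Vehicles among Separated Constant-Velocity Rectangles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether a ship of constant speed $v$ can commit to an arrival time without knowing how many vessels it will meet. Each vessel keeps a constant velocity of magnitude at most $v_o<v$ and is enclosed in a rectangular box that includes a turning margin. The boxes have bounded size and aspect ratio at most $\alpha$, and they never intersect. Let
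$$v^\star=\Big(\frac{1}{v+v_o}+\frac{\alpha}{2\sqrt{v^2-v_o^2}}\Big)^{-1}-v_o .$$
For $v^\star>0$, we give a safe local guidance law with bounded heading rate that reaches a fixed circle around a waypoint at distance $d$ within time $d/v^\star+O(\log d)$, for any number of vessels. In the limit where the margin is small relative to the boxes, no law guarantees a speed above $v^\star$, even with full knowledge of the traffic. In the same limit, the critical ratio $v/v_o$ for square boxes is $1.329\ldots$, the real root of $4\kappa^3-4\kappa^2-\kappa-1$. It rises to $3/2$ if the vessels may change velocity without notice.
\end{abstract}

\section{Introduction}
Ferries and freight services run to a timetable, and they share the water with traffic that is unknown at departure. An autonomous vessel in such a service has to keep clear of other ships, and its operator also needs to know by when it will arrive.

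A common design lets a line-of-sight (LOS) guidance law supply the reference for a heading autopilot \cite{breivik}. Singh et al.\ \cite{singh} combine LOS guidance with an autopilot whose error vanishes in a time chosen in advance. They enclose obstacles in boxes and use the vertices as virtual waypoints. Their theorems address one static or one constant-velocity obstacle. For several moving obstacles they assume that the riskiest one stays the same throughout each maneuver, and they leave the general case open. In traffic, therefore, the settling time of the heading is predefined, while the arrival time is only asserted to be finite.

Several other methods treat moving obstacles. Velocity obstacles \cite{fiorini} and constant avoidance angles \cite{wiig} select safe velocities for the current encounter. Fujimura and Samet \cite{fujimura} compute a route through a fully known scene of constant-velocity polygons. Reactive schemes for crowded scenes appear in \cite{huber,dahlin}. Closest to our purpose, Matveev, Hoy and Savkin \cite{matveev} prove that a velocity-controlled robot keeps advancing in a given direction through a field of moving and deforming obstacles. Their sufficient conditions require a spacing between obstacles that depends on the obstacle size and the speed ratio.

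Sharp worst-case bounds are known for obstacles at rest. The study of the permeability of packings \cite{lft,pach,gft} shows that disjoint squares of bounded size lengthen a long route by a factor of at most $3/2$ asymptotically. Papadimitriou and Yannakakis \cite{py} obtain this factor for unit squares without a map, and Chan and Lam \cite{chan} obtain $1+\alpha/2$ for rectangles of aspect ratio at most $\alpha$. These bounds do not carry over to traffic. A moving obstacle pushes the ship back while the ship goes around it, so a succession of individually successful maneuvers can produce no progress at all.

This work asks when the arrival time itself can be fixed in advance, and what the best such time is. We answer for disjoint translating rectangles, in the limit of a long voyage and a small turning margin. The guidance law moves a virtual waypoint along the sides of the boxes, and the ship pursues it with the autopilot of \cite{singh}. The main step is an inequality for a single encounter, valid for every relative orientation of the LOS, the box and its velocity. We borrow two ideas from the static theory: comparing the two ways around a rectangle, and using a brick wall as the worst case. To our knowledge, the formula for $v^\star$ with $v_o>0$ and the two critical speed ratios are new.

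Section 2 states the model. Section 3 treats the tracking of a moving virtual waypoint. Section 4 contains the main results, and Section 5 considers obstacles that change velocity. Numerical values and limitations are discussed in Section 6, and Section 7 concludes. All proofs are in the Appendix.

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm and $\cB_l(y,r)$ for the closed ball of the $l$-norm with center $y$ and radius $r$. We set $\ln^+x=\max(0,\ln x)$ and represent angles in $(-\pi,\pi]$. The aspect ratio of a rectangle is its longer side divided by its shorter side.

\subsection{Marine Craft Dynamics}
As in \cite{singh}, the ship has position $p=(x,y)$, heading $\psi$, constant speed $v$ and dynamics
\begin{equation}\label{ship}
\dot x=v\cos\psi,\qquad \dot y=v\sin\psi,\qquad \dot\psi=-a\psi+au,
\end{equation}
where $a>0$ and $u$ is the control. A bound $|\dot\psi|\le\omega$ on the heading rate gives $|u|\le\pi+\omega/a$. The autopilot has a settling time $T_p>0$, and we call $\epsilon=6vT_p$ the \emph{turning margin}.

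\subsection{Obstacle Dynamics}
There are $M$ obstacles, where $M$ is finite but unknown. The unsafe set of obstacle $i$ is a closed rectangle
$$\cO_i(t)=\cO_i(0)+t\,w_{(i)},\qquad \|w_{(i)}\|\le v_o<v.$$
The squares $\cB_\infty(p_{mi},C_s)$ of \cite{singh}, centered at the obstacle positions $p_{mi}$, are a special case. Moving each side of $\cO_i(t)$ outward by $\epsilon$ gives the closed \emph{box} $\cZ_i(t)$. Sizes, orientations and velocities may differ between obstacles.

\begin{assumption}\label{as1}
Each box has sides of length at most $\ell$ and aspect ratio at most $\alpha$, where $\alpha\ge1$.
\end{assumption}
\begin{assumption}\label{as2}
The boxes are pairwise disjoint for all $t\ge0$, and none contains the ship at $t=0$.
\end{assumption}
Traffic that satisfies both assumptions is \emph{admissible}. Some separation is necessary, since overlapping obstacles can enclose the ship. The required separation depends on the agility of the ship, and it does not grow with $\ell$ or $M$.

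\subsection{Control Design Objectives}
Let $p_w$ be the waypoint and $d=\|p_w-p(0)\|$.

1) \textbf{Waypoint Reaching}: the ship enters a terminal set $\cB_2(p_w,\delta)$ by a time $T_F$. Both $\delta$ and $T_F$ must be the same for all admissible traffic, and $\delta$ must not depend on $d$.

2) \textbf{Obstacle Avoidance}: until arrival the ship is \emph{safe}, that is, $p(t)\notin\cO_i(t)$ for all $i$.

\subsection{Predefined-Time Stability}
The autopilot of \cite{singh} imposes on the heading error the dynamics
\begin{equation}\label{pre}
\frac{de}{ds}=-\frac{\eta(1-\mathrm e^{-e})}{T_p-s},\qquad 0\le s<T_p,\quad \eta>1.
\end{equation}
Its solution is $e(s)=\ln\big(1+(\mathrm e^{e(0)}-1)(1-s/T_p)^\eta\big)$. Hence, for $|e(0)|\le\pi$,
\begin{equation}\label{profile}
e(T_p)=0,\qquad |de/ds|\le\Omega/T_p,
\end{equation}
with $\Omega=\eta(\mathrm e^\pi-1)$. We use only (\ref{profile}). One may therefore also take the profile $e(s)=(1-s/T_p)e(0)$, for which $\Omega=\pi$.

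\section{Virtual Waypoint Tracking}
Let $V(t)$ be a moving virtual waypoint with $V(0)=p(0)$. Let $\varrho=\|V-p\|$, let $\psi_{dg}$ be the bearing of $V$ from the ship, and let $e=\psi-\psi_{dg}$. The controller starts in mode S1 and cycles through the following modes.
\begin{enumerate}
\item[S1] (Hold.) Apply $u=\psi$ until $\varrho=3vT_p$.
\item[S2] (Turn.) For a time $T_p$, apply $u=\psi+(\dot\psi_{dg}+de/ds)/a$, where $e(s)$ is a profile satisfying (\ref{profile}) that starts from the current error.
\item[S3] (Pursue.) Apply $u=\psi+\dot\psi_{dg}/a$ until $\varrho=vT_p$.
\end{enumerate}

\begin{theorem}\label{track}
Let $V$ be continuous and piecewise continuously differentiable, with $\|\dot V\|\le v$. For every initial heading, the controller switches finitely often on bounded intervals, and
$$\|p(t)-V(t)\|\le5vT_p<\epsilon,\qquad |\dot\psi(t)|\le(2+\Omega)/T_p .$$
\end{theorem}

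\begin{remark}
The virtual waypoint may move at the full speed of the ship and turn arbitrarily often. The lag does not accumulate, because the heading error is exactly zero in S3. The ship is thus safe whenever $V$ avoids the interiors of the boxes. A heading-rate limit $\omega$ is met by choosing $T_p\ge(2+\Omega)/\omega$.
\end{remark}

\section{Dynamic Obstacle Avoidance}
In this section we design the motion of $V$, bound the arrival time, and show that the bound is asymptotically sharp. Define
\begin{equation}\label{vstar}
v^\star=\Big(\frac{1}{v+v_o}+\frac{\alpha}{2\sqrt{v^2-v_o^2}}\Big)^{-1}-v_o .
\end{equation}
For $v_o>0$, we have $v^\star>0$ exactly when $v/v_o>\kappa^\star$, where $\kappa^\star$ is the unique root in $(1,\infty)$ of
\begin{equation}\label{cubic}
4\kappa^2(\kappa-1)=\alpha^2(\kappa+1).
\end{equation}

\subsection{Single Dynamic Obstacle}
\begin{definition}
Let $V$ lie on the boundary of a box with velocity $w$. A unit vector $n$ is \emph{blocked} if $vn-w$ points from $V$ into the interior of the box. A \emph{detour} moves $V$ along the boundary of the moving box, at ground speed $v$, clockwise or counterclockwise, to the first or the second vertex met after the starting point.
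\end{definition}
There are four detours, each of positive duration. We write $\tau$ for the duration of a detour and $\Delta V$ for its displacement over ground.

\begin{lemma}\label{onebox}
Let $v^\star>0$. Consider a box of aspect ratio at most $\alpha$ with constant velocity $w$, $\|w\|\le v_o$. If $n$ is blocked, then one of the four detours satisfies
$$n\cdot\Delta V\ge v^\star\tau .$$
\end{lemma}

\subsection{Switching Rule}\label{rule}
Let $n=(p_w-V)/\|p_w-V\|$ be the LOS direction. The virtual waypoint has two modes.
\begin{enumerate}
\item[(1)] \textbf{Waypoint reaching mode.} Set $\dot V=vn$ until $V=p_w$ or $n$ is blocked.
\item[(2)] \textbf{Obstacle avoidance mode.} When $n$ is blocked, choose the detour with the largest value of $n\cdot\Delta V/\tau$ and complete it. Then return to mode (1), which may last zero time.
\end{enumerate}
The rule uses only the box that $V$ touches. This box is within distance $\epsilon$ of the ship.

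\subsection{Multiple Dynamic Obstacles}
\begin{theorem}\label{main}
Let $v^\star>0$, and set
\begin{equation}\label{TF}
R=\frac{2\ell v^2}{(v-v_o)v^\star},\qquad T_F=\frac{d+R\,(1+\ln^+(d/R))}{v^\star}.
\end{equation}
Consider the ship (\ref{ship}) under the controller of Section 3 and the rule of Section \ref{rule}, in any admissible constant-velocity traffic. Then:

\noindent(i) the ship reaches $\cB_2(p_w,R+\epsilon)$ by time $T_F$;

\noindent(ii) if no box ever meets $\cB_2(p_w,R)$, the ship reaches $\cB_2(p_w,\epsilon)$ by time $T_F$;

\noindent(iii) in both cases, until arrival the ship is safe, there are finitely many switches, and $|\dot\psi|\le(2+\Omega)/T_p$.
\end{theorem}

The converse holds even for a ship that knows all the traffic in advance and can stop or turn instantly.

\begin{theorem}\label{sharp}
Let $0<v_o<v$, $\alpha\ge1$ and $\gamma>0$. There is $\theta>0$ such that, whenever $\epsilon\le\theta\ell$ and $R_0>0$, there is a constant $D$ with the following property. For every distance $d$ and every horizon $T$, there is admissible constant-velocity traffic whose boxes never meet $\cB_2(p_w,R_0)$, and in which every safe trajectory of speed at most $v$ satisfies
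$$\|p(t)-p_w\|\ge d-\max(v^\star+\gamma,0)\,t-D,\qquad 0\le t\le T.$$
\end{theorem}

To combine the two theorems, let $T^\star(d)$ be the infimum of the arrival times that can be guaranteed, in the setting of either (i) or (ii). If $v/v_o>\kappa^\star$, then
$$\frac1{v^\star+\gamma}\le\liminf_{d\to\infty}\frac{T^\star(d)}{d}\le\limsup_{d\to\infty}\frac{T^\star(d)}{d}\le\frac1{v^\star},$$
where $\gamma\to0$ as $\epsilon/\ell\to0$. If $v/v_o<\kappa^\star$ and $\epsilon/\ell$ is small enough, then no arrival time can be guaranteed for large $d$, whatever fixed terminal radius is chosen.

\begin{remark}
With $\mu=v_o/v$ and $\rho=(1+\frac\alpha2\sqrt{1-\mu^2})^{-1}$, formula (\ref{vstar}) reads
$$\frac{v^\star}{v}=\frac{\rho-\mu}{1-\rho\mu}.$$
This is the relativistic subtraction of velocities, with $v$ in place of the speed of light. Indeed, Lorentz transformations preserve the constraint $\|\dot p\|=v$. In the rest frame of an oncoming wall, the ratio of the width to the depth of a box becomes $\alpha\sqrt{1-\mu^2}$, and $1/\rho$ is the detour factor of that wall. The proofs do not use this interpretation.
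\end{remark}

\section{Maneuvering Obstacles}
We now let each box translate with a piecewise constant, right-continuous velocity of magnitude at most $v_o$, with finitely many changes on bounded intervals. The ship measures current velocities but does not know future ones. Admissibility is defined as before.

We change only the choice of detour. Let $\Delta q$ be the displacement of a detour relative to the box and $\lambda$ its length along the boundary. The \emph{modified rule} chooses the detour with the largest value of $n\cdot\Delta q/\lambda$.

\begin{theorem}\label{man}
(i) If $v>(1+\alpha/2)v_o$, then Theorem \ref{main} holds for the modified rule and all admissible maneuvering traffic, with $v^\star$ replaced by
$$v^\circ=\frac{v}{v+v_o}\Big(\frac{2v}{2+\alpha}-v_o\Big)>0.$$
(ii) If $v_o<v<(1+\alpha/2)v_o$ and $\epsilon/\ell$ is small enough, there is a constant $D$ with the following property. For every $d$, every $T$ and every causal guidance law, there is admissible maneuvering traffic in which the ship either becomes unsafe or satisfies $\|p(t)-p_w\|\ge d-D$ on $[0,T]$. This traffic may pass over the waypoint.
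\end{theorem}

\section{Result and Discussion}
\subsection{Numerical Values}
Table \ref{tab} evaluates the formulas. The gap between the two critical ratios measures what the ship gains when other vessels keep their course and speed.

\begin{table}[h]
\centering
\caption{Critical ratios $v/v_o$ as $\epsilon/\ell\to0$, and guaranteed speeds in knots for $v=25$ and $v_o=10$ knots.}\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\alpha$ & Constant velocity & Maneuvering & $v^\star$ & $v^\circ$\\ \hline
1 & 1.329 & 1.5 & 9.84 & 4.76\\ \hline
2 & 1.839 & 2 & 3.85 & 1.79\\ \hline
3 & 2.358 & 2.5 & 0.63 & --\\ \hline
\end{tabular}
\end{table}

\begin{example}
The benchmarks of \cite{singh} use these two speeds, $d=12.82$ nautical miles (nmi), and squares with $C_s=0.018$ nmi. With $T_p=1$ s we obtain $\ell\approx0.119$ nmi, $R\approx1.01$ nmi and $T_F<1.67$ h, for any number of admissible obstacles. Here $\epsilon/\ell$ is not small, so we claim this figure only as an upper bound.
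\end{example}

\subsection{Comparative Analysis}
For $v_o=0$, Theorem \ref{main} recovers the static factor $1+\alpha/2$. In contrast with \cite{singh}, it needs no hypothesis on the riskiest obstacle, and it bounds $T_F$ explicitly. It concerns a different switching rule, however, and does not validate theirs. In contrast with \cite{matveev}, the spacing does not grow with the obstacle size, and the speed condition has a matching converse. That work allows much more general shapes and motions.

Our results do not cover rotating or intersecting boxes, and the rule chooses the passing side without regard to the collision regulations (COLREGs). We have not optimized $\epsilon$ or $R$. For maneuvering traffic we prove that the critical ratio is sharp, but not the speed $v^\circ$.

\section{Conclusion}
Among separated constant-velocity rectangles, a ship with $v/v_o>\kappa^\star$ can fix its arrival time in advance, independently of the number of obstacles. A local rule attains the speed (\ref{vstar}). For long voyages and small turning margins, full knowledge of the traffic does not improve the worst case. The exact speed for a fixed margin, and its counterpart for circular unsafe sets, remain open.

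\begin{appendices}
\section{Proofs}
\subsection{Proof of Theorem \ref{track}}
In S1 we have $\dot\psi=0$ and $\varrho\le3vT_p$. Since $|\dot\varrho|\le2v$, we have $vT_p\le\varrho\le5vT_p$ throughout S2. By (\ref{profile}), S2 ends with $e=0$, and S3 preserves $e=0$. Hence in S3
$$\dot\varrho=\frac{V-p}{\varrho}\cdot\dot V-v\le0,$$
so $vT_p\le\varrho\le5vT_p$ there too. In both modes $|\dot\psi_{dg}|\le2v/\varrho\le2/T_p$, which gives the bound on $\dot\psi$.

In S2 and S3, $\dot p$ is the vector $v(V-p)/\varrho$ rotated by a prescribed angle $e(t)$. This is locally Lipschitz in $p$ for $\varrho>0$, so the solution exists and is unique. Every cycle lasts at least $T_p$. \hfill$\blacksquare$

\subsection{Normalization}
From now on we scale time so that $v=1$. For $0\le\mu<1$, put
$$k=1-\mu^2,\qquad E=1+\tfrac\alpha2\sqrt k,$$
and let $c=c(\mu)$ be the value of (\ref{vstar}) for $v_o=\mu$. Then
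$$\frac1{c+\mu}=\frac1{1+\mu}+\frac{\alpha}{2\sqrt k}=\frac{E-\mu}{k}.$$
Both terms of the sum are at least $1/2$. Consequently
\begin{equation}\label{ids}
c+\mu\le1,\qquad (c+\mu)(E-\mu)=k,\qquad c>0\iff\mu E<1.
\end{equation}
Differentiation gives $(c+\mu)'\le(c+\mu)^2/(1+\mu)^2<1$. Thus $c$ decreases strictly from $c(0)=2/(2+\alpha)$ to the limit $-1$ at $\mu=1$. Its zero satisfies $4(1-\mu)=\alpha^2\mu^2(1+\mu)$, which is (\ref{cubic}) with $\kappa=1/\mu$.

\subsection{Proof of Lemma \ref{onebox}}
Since $c$ is decreasing, it suffices to prove the claim with $\mu=\|w\|$ and $c=c(\mu)>0$. Choose axes, reflecting if necessary, so that the box is $[0,L]\times[0,H]$ and $V=(0,s)$ with $0\le s<H$. Then $H\le\alpha L$. Blocking means that $n_1>w_1$ and, if $s=0$, also $n_2>w_2$. Put
$$A=\sqrt{1-w_1^2},\qquad B=\sqrt{1-w_2^2},\qquad \cN(\xi)=c\|\xi\|-w\cdot\xi .$$
We have $A^2-w_2^2=B^2-w_1^2=k$ and $A^2+B^2=1+k$. The function $\cN$ is convex and positively homogeneous, hence subadditive.

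\medskip\noindent\emph{Step 1: the gain of a detour.} On a vertical side $\dot V=(w_1,\pm A)$, and a unit of length takes time $1/(A\mp w_2)=(A\pm w_2)/k$. On a horizontal side $\dot V=(\pm B,w_2)$, and a unit of length takes time $(B\pm w_1)/k$. Consider a detour with relative displacement $\Delta q$, horizontal length $l_1$ and vertical length $l_2$. It has
\begin{equation}\label{time}
k\tau=w\cdot\Delta q+Bl_1+Al_2 .
\end{equation}
Since $\Delta V=\Delta q+w\tau$, its \emph{gain} is
\begin{equation}\label{gain}
G:=n\cdot\Delta V-c\tau=n\cdot\Delta q-\cN(n)\tau .
\end{equation}
We need a detour with $G\ge0$.

\medskip\noindent\emph{Step 2: an inequality.} Define
$$\cP=\Big\{\zeta\in\R^2:\ |\zeta_2|\le A,\ -B\le\zeta_1\le B+\alpha\frac{A^2-\zeta_2^2}{2A}\Big\}.$$
We claim that
\begin{equation}\label{key}
\cN(w+\zeta)\le k\qquad\text{for all }\zeta\in\cP .
\end{equation}
Let $\alpha_0=\min(\alpha,2\sqrt k)$ and $E_0=1+\frac{\alpha_0}2\sqrt k\le E$. If $\|\zeta\|=E_0$ and $S=\|w+\zeta\|$, then
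$$\cN(w+\zeta)=cS-\tfrac12(S^2+\mu^2-E_0^2).$$
The right side decreases for $S\ge c$, and $S\ge E_0-\mu\ge c$ by (\ref{ids}). Substituting $S=E_0-\mu$ and then using convexity, we get
\begin{equation}\label{disc}
\cN(w+\zeta)\le(c+\mu)(E_0-\mu)\le k\qquad\text{whenever }\|\zeta\|\le E_0 .
\end{equation}

The set $\cP$ is the convex hull of the points $(-B,\pm A)$ and the arc
$$\zeta(z)=\big(B+\tfrac\alpha2A(1-z^2),\ Az\big),\qquad |z|\le1.$$
It suffices to check (\ref{key}) at these points. Since $\alpha_0\ge\sqrt k$, we have $E_0^2\ge1+k=A^2+B^2$. Thus (\ref{disc}) covers $(-B,\pm A)$.

Let $\zeta^0(z)$ be the same arc with $\alpha_0$ in place of $\alpha$. Its squared norm is a convex function of $z^2$, and equals $A^2+B^2\le E_0^2$ at $z^2=1$. For $z=0$, the bounds $B\le1-w_2^2/2$ and $A\le\sqrt k+w_2^2/(2\sqrt k)$ give
$$\|\zeta^0(0)\|=B+\frac{\alpha_0}2A\le E_0+\frac{w_2^2}{2}\Big(\frac{\alpha_0}{2\sqrt k}-1\Big)\le E_0 .$$
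Hence (\ref{disc}) applies to every $\zeta^0(z)$. This proves (\ref{key}) when $\alpha=\alpha_0$.

If $\alpha>\alpha_0$, then $E>1+k$. By (\ref{ids}),
$$0<1-\mu(1+k)=(1-\mu)(1-\mu-\mu^2).$$
The derivative of $b\mapsto(c+b)\sqrt{1-b^2}$ has the sign of $1-b^2-b(c+b)$, which is at least $1-\mu^2-\mu>0$ on $[0,\mu]$. Therefore $A(c+|w_1|)\le\sqrt k\,(c+\mu)$, and
$$\cN\big(\zeta(z)-\zeta^0(z)\big)\le\tfrac{\alpha-\alpha_0}{2}A(c+|w_1|)\le(c+\mu)(E-E_0).$$
By subadditivity and (\ref{disc}), $\cN(w+\zeta(z))\le(c+\mu)(E-\mu)=k$. This proves (\ref{key}).

\medskip\noindent\emph{Step 3: two direct cases.} Suppose $n_1\le0$. Then $w_1<n_1\le0$, so $|n_2|>A>|w_2|$. If $s=0$, the condition $n_2>w_2$ forces $n_2>0$. In all cases, there is a one-sided detour along the left side in the direction of the sign of $n_2$. On it,
$$n\cdot\dot V=n_1w_1+|n_2|A\ge A^2\ge k\ge1-\mu\ge c,$$
so $G\ge0$. If $s=0$ and $n_2\le0$, the same argument applies with the axes exchanged. We may therefore assume that $n_1>0$, and that $n_2>0$ when $s=0$.

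If $\cN(n)\le0$, follow the left side upward when $n_2\ge0$ and downward otherwise. Then $G\ge n\cdot\Delta q\ge0$ by (\ref{gain}).

\medskip\noindent\emph{Step 4: the remaining case.} Let $\cN(n)>0$, and put $\xi=kn/\cN(n)$ and $\zeta=\xi-w$. By (\ref{time}) and (\ref{gain}), $G$ has the sign of
$$G'=\zeta\cdot\Delta q-Bl_1-Al_2 .$$
The point $\zeta$ is not in the interior of $\cP$. Otherwise $t\xi-w\in\cP$ for some $t>1$, and $\cN(t\xi)=tk$ would contradict (\ref{key}). Moreover $\zeta_1>-w_1>-B$, and likewise $\zeta_2>-A$ when $s=0$.

If $|\zeta_2|\ge A$, follow the left side in the direction of the sign of $\zeta_2$. This is a detour, and $G'=(|\zeta_2|-A)l_2\ge0$.

If $|\zeta_2|<A$, then necessarily $\zeta_1\ge B+\alpha(A^2-\zeta_2^2)/(2A)$. The detour along the top to $(L,H)$ and the detour along the bottom to $(L,0)$ have, respectively,
$$G'_+=L(\zeta_1-B)-(H-s)(A-\zeta_2),\qquad G'_-=L(\zeta_1-B)-s(A+\zeta_2).$$
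Since $H\le\alpha L$,
$$\frac{A+\zeta_2}{2A}G'_++\frac{A-\zeta_2}{2A}G'_-=L(\zeta_1-B)-H\frac{A^2-\zeta_2^2}{2A}\ge0 .$$
Both weights are positive, so one of the two detours has nonnegative gain. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{main}}
Let $\mu=v_o$ and $c=v^\star$. In mode (1), $V$ stops before entering the interior of a box. In mode (2), it stays on the boundary of one box, which is disjoint from all others. Theorem \ref{track} therefore gives safety and the heading-rate bound on any interval containing finitely many switches.

To see that switches do not accumulate, fix a bounded time interval. On it, the distances between distinct boxes have a positive lower bound $g_0$. Each detour ends at a vertex. If the new LOS direction is blocked there, the next detour covers a whole side. If it is not blocked, then $V$ moves, relative to that box, on a ray that misses its interior. The next detour then concerns another box and starts at least $g_0/2$ later, since relative speeds are below $2$. There are finitely many boxes, so in both cases the time between the ends of successive detours has a positive lower bound. This proves (iii).

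Consider the concave Lyapunov function
$$\Phi(r)=\int_0^r\Big(1+\min\Big(1,\frac Rs\Big)\Big)ds\le r+R\,(1+\ln^+(r/R)).$$
Call a detour, or a maximal run in mode (1), an \emph{episode}. Let an episode have duration $\tau$, and let $r$ and $r'$ be the values of $\|V-p_w\|$ at its start and end. We claim that
\begin{equation}\label{lyap}
c\tau\le\Phi(r)-\Phi(r')
\end{equation}
for every run in mode (1), and for every detour with $r>R$.

For a run, $r-r'=\tau$ and $\Phi'\ge1\ge c$. A detour has length at most $2\ell$ and relative speed at least $1-\mu$, so $\tau\le2\ell/(1-\mu)=cR$. Lemma \ref{onebox} and $\|\Delta V\|\le\tau$ give $r'^2\le r^2-2rc\tau+\tau^2$. Hence
$$r'\le\frac{r^2+r'^2}{2r}\le r-c\tau\Big(1-\frac R{2r}\Big).$$
Since $(1-z/2)(1+z)\ge1$ on $[0,1]$, concavity yields
$$c\tau\le(r-r')(1+R/r)=(r-r')\Phi'(r)\le\Phi(r)-\Phi(r').$$

Summing (\ref{lyap}), we find that $V$ is within distance $R$ of $p_w$ by time $\Phi(d)/c\le T_F$. If no box meets $\cB_2(p_w,R)$, then every detour has $r>R$. In that case (\ref{lyap}) holds for all episodes, and $V$ reaches $p_w$ by time $T_F$. Since $\|p-V\|<\epsilon$, (i) and (ii) follow. \hfill$\blacksquare$

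\subsection{Proof of Theorem \ref{sharp}}
Let $p(0)=(0,0)$, $p_w=(d,0)$, $\mu=v_o$ and $c=v^\star$.

\medskip\noindent\emph{Step 1: the wall.} Take boxes of horizontal side $\ell/\alpha$ and vertical side $\ell$. Stack them in infinite vertical columns with period $Y=\ell+\epsilon$. Place the columns with period $X=\ell/\alpha+\epsilon$, from $x=\ell$ rightward, and shift each by $Y/2$ relative to its predecessor. The unsafe sets of a column are separated by horizontal channels of width $g=3\epsilon$. Those of neighboring columns are a horizontal distance $g$ apart. The vertical lines through the left and right sides of the unsafe sets of a column are its \emph{entry} and \emph{exit} lines.

Let $0<\sigma<\mu$, $m=\sqrt{\mu^2-\sigma^2}$ and $k'=1-m^2$. All columns will have horizontal velocity $-m$ and a vertical velocity of magnitude at most $\sigma$. The boxes thus stay disjoint and have speed at most $\mu$.

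Consider two neighboring columns with equal velocities, and a ship that avoids their unsafe sets. From its first visit to the entry line of the first column, it needs time at least $(X-g)/(1+m)$ to reach the exit line. Let $t$ be the further time until its first visit to the next entry line. At both ends of this interval the ship is in a channel. Its displacement over ground therefore has horizontal component $g-mt$, and a vertical component of magnitude at least $Y/2-g-\sigma t$. Projecting on the unit vector $(-m,\pm\sqrt{k'})$ gives
$$t\ge-m(g-mt)+\sqrt{k'}\,(Y/2-g-\sigma t).$$
The first visits to the two entry lines are thus separated in time by at least
\begin{equation}\label{tau0}
\tau_0=\frac{X-g}{1+m}+\frac{\sqrt{k'}\,Y/2-2g}{k'+\sigma}.
\end{equation}
As $\sigma\to0$ and $\epsilon/\ell\to0$, we have $X/\tau_0\to c+\mu$ and $m\to\mu$. Fix an integer $K\ge2$ and numbers $\sigma,\theta>0$ such that, for $\epsilon\le\theta\ell$, both terms in (\ref{tau0}) are positive and
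\begin{equation}\label{choice}
\frac{K^2X}{(K-1)^2\tau_0}-m\le c+\gamma .
\end{equation}

\medskip\noindent\emph{Step 2: clearing the waypoint.} Divide the columns into \emph{blocks} of $K$ consecutive columns, and the blocks into \emph{groups} of $K$ consecutive blocks. Give the $j$-th block of each group the velocity $(-m,j\sigma/K)$, $j=1,\dots,K$. Delete every box that would ever meet $\cB_2(p_w,R_0)$.

A deleted box of a $j$-th block would always lie in the strip of half-width $R_0+2\ell$ around the line through $p_w$ with direction $(-m,j\sigma/K)$. These $K$ lines are distinct. Hence there is $D_0$, independent of $d$, such that any disc of radius $K^2\tau_0$ centered at distance at least $D_0$ from $p_w$ meets at most one strip.

\medskip\noindent\emph{Step 3: the progress of the ship.} Let $t_i$ be the time of the first visit to the first entry line of group $i=0,1,\dots$. Suppose $\|p(t_i)-p_w\|\ge D_0$. We claim that $t_{i+1}-t_i\ge(K-1)^2\tau_0$. This is clear if $t_{i+1}-t_i\ge K^2\tau_0$. Otherwise the ship meets at most one strip during $[t_i,t_{i+1}]$. For at least $K-1$ blocks, it then avoids all unsafe sets, deleted or not. Each of these blocks contributes $K-1$ intervals of duration at least $\tau_0$, and the intervals do not overlap. The claim follows.

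The coordinate $x+mt$ is constant on each entry line and increases by $K^2X$ from one group to the next. By (\ref{choice}), until the ship first enters $\cB_2(p_w,D_0)$,
$$x(t)\le D_1+(c+\gamma)t,\qquad D_1=\ell+\epsilon+K^2X.$$
This gives the required inequality, with $D=D_0+D_1$, up to the time of that entry. From then on its right side is nonpositive.

Finally, discard the boxes whose initial distance from the ship exceeds $2T$. The ship cannot meet them by time $T$, so the conclusion is unchanged, and finitely many boxes remain. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{man}}
Let $\mu=v_o$, $k=1-\mu^2$ and $c_0=2/(2+\alpha)\le2/3$. Both parts use the identity behind the Apollonius circle of pursuit games \cite{isaacs}. For all $\xi,z\in\R^2$, expansion gives
\begin{equation}\label{apo}
\|k\xi-z\|^2-\mu^2\|z\|^2=k\big(\|\xi-z\|^2-\mu^2\|\xi\|^2\big).
\end{equation}

(i) Here $\mu<c_0$. We first show that a blocked direction $n$ admits a detour with $n\cdot\Delta q\ge c_0\lambda$. If $n$ itself points into the box, this is Lemma \ref{onebox} with $v_o=0$. Otherwise some side through $V$, with inward normal $(1,0)$ say, has $w_1<n_1\le0$. Then $|n_2|>\sqrt k>2/3\ge c_0>|w_2|$. Since $n-w$ points into the box, that side extends from $V$ in the direction of the sign of $n_2$. Following it gives $n\cdot\Delta q=|n_2|\lambda\ge c_0\lambda$.

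Along the detour, let $\dot q=\dot V-w(t)$. We have $\|\dot V-\dot q\|\le\mu=\mu\|\dot V\|$, so (\ref{apo}) gives $\|k\dot V-\dot q\|\le\mu\|\dot q\|$. Taking the inner product with $n$ and integrating,
$$k\,n\cdot\Delta V\ge n\cdot\Delta q-\mu\lambda\ge(c_0-\mu)\lambda\ge(c_0-\mu)(1-\mu)\tau .$$
Thus $n\cdot\Delta V\ge v^\circ\tau$. The proof of Theorem \ref{main} now applies with $c=v^\circ$. The only addition is that, after a run in mode (1), the same box may block $V$ again because its velocity has changed. This happens finitely often on bounded intervals.

(ii) Take the wall from Step 1 of the preceding proof, with no deletions, and move it rigidly. Let $q$ be the position of the ship relative to the wall, with $q(0)=0$. Shrink every unsafe set by a further $\epsilon$ on each side. Let $f(q)$ be the infimum of the lengths of paths from $0$ to $q$ that avoid the shrunken sets. Off these sets, $f$ is locally $1$-Lipschitz. The argument for (\ref{tau0}), with $m=\sigma=0$ and $g=5\epsilon$, gives
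$$f(q)\ge\beta(q_1-D_1),\qquad \beta=\frac{X+Y/2-15\epsilon}{X},\qquad D_1=\ell+2\epsilon+X.$$
As $\epsilon/\ell\to0$, we have $\beta\to1+\alpha/2>1/\mu$. We may therefore assume $1/\beta<\mu$.

Let $\tilde f$ be the convolution of $f$ with a smooth probability density supported in $\cB_2(0,\epsilon/2)$. At all safe positions, $|\tilde f-f|\le\epsilon$, $\|\nabla\tilde f\|\le1$, and the Hessian of $\tilde f$ is uniformly bounded. Define
$$F(q)=\frac{q_1-\tilde f(q)/\beta}{k}.$$
At safe positions, $F(q)-F(0)\le D:=(D_1+2\epsilon)/k$. With $\mathbf i=(1,0)$, the gradient $\xi=\nabla F$ lies in the compact set $\|k\xi-\mathbf i\|\le1/\beta<\mu$. By (\ref{apo}) and compactness, there is $\nu>0$ such that, on this set,
$$\|\xi-\mathbf i\|\le\mu\|\xi\|-2\nu .$$

Since $\|\dot q\|\le2$ and the Hessian is bounded, there is a sampling period during which $\nabla F$ changes by at most $\nu$ along any safe trajectory. At each sampling instant, the wall evaluates $\xi=\nabla F(q)$ and adopts the velocity $w=-\mu\xi/\|\xi\|$ until the next instant. While the ship is safe,
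$$\frac{d}{dt}F(q)\ge\xi\cdot(\dot p-w)-2\nu\ge\dot x-\|\xi-\mathbf i\|+\mu\|\xi\|-2\nu\ge\dot x .$$
Hence $x(t)\le D$, and so $\|p(t)-p_w\|\ge d-D$. As before, only the boxes initially within distance $2T$ of the ship are needed. Against a causal law, this procedure defines an admissible piecewise constant velocity on $[0,T]$, one sampling interval at a time. If the ship becomes unsafe, the wall keeps its last velocity. \hfill$\blacksquare$
\end{appendices}

\end{document}
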